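# Analysis of Variance of Many Causal Networks: How Large Must Each Cohort Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for comparing cyclic causal networks rely on a large sample from every cohort. We study the opposite regime, with many cohorts of a fixed size $n$. Each cohort has its own linear network, drawn from an unknown distribution. Each node has a continuous instrument, and hidden confounding is unrestricted. We show that one observation per cohort already determines which effects are stable, and their values. We then find the exact cohort size at which the whole distribution of networks becomes identifiable. With stable instrument strengths, it is the generic completion rank of the graph of varying effects, an invariant from low-rank matrix completion. Below this size, a rank test separates the effects whose distribution is identified from those for which, under generic feedback, not even the mean is. If all effects among $p$ nodes vary, the average network needs exactly $p-\lfloor\sqrt p\rfloor$ observations per cohort. If different equations are known to vary independently, one observation suffices. A two-stage reweighting estimator works at the threshold, with error polynomially small in the number of cohorts.

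## 1 Introduction

A regulatory network may differ between donors, tumors or clones, and a social network between schools or villages. An analysis of variance (ANOVA) of such networks should say which causal effects are stable, what the others are on average, and how they vary. The more finely a population is divided, the more plausible it is that each cohort has a single network, and the fewer observations each cohort contains. How small can the cohorts be before these questions have no answer?

Structural models with instrumental variables (IVs) accommodate both feedback and hidden confounding. Chen et al. [6] estimate one large network of this kind, and Ren and Zhang [16] compare two. Jiang and Zhang [11] introduced NetANOVA, which compares $K$ networks with a baseline. Its consistency guarantees require every cohort to grow. Its authors name large $K$, and a theory for comparison with the *average* network, as unresolved issues.

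With one observation per cohort, the problem becomes a simultaneous equations model with random coefficients. The closest earlier work is that of Masten [14]. For two equations he identifies the marginal distribution of each causal effect, and shows that the joint distribution of all coefficients is not identified. His many-equation results focus on linear-in-means models. Hoderlein et al. [10] prove nonidentification results for triangular systems. Panel methods [1, 5, 18] exploit repeated observations, but concern a single outcome equation. We know of no result giving the cohort size needed for a general simultaneous system.

This paper determines that size exactly. The obstacle is that instruments reveal low-rank projections of the matrix of *total* effects, whereas ANOVA concerns its inverse, which holds the *direct* effects. We show that inversion preserves the information in these projections once each network is weighted by a power of its determinant. The same weighting gives an estimator, and it turns identification into a matrix completion problem.

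Several ingredients have precedents. The extraction of reduced-form distributions from instruments follows [14]; see also [9]. Jacobian arguments for simultaneous equations appear in [4, 15], and inverse-density weighting in [13]. Perturbations that are invisible along an algebraic set of directions come from work on the Cramér–Wold theorem [2, 8]. Completion ranks and their Jacobian tests are developed in [3, 12, 17].

Section 2 sets up the model, and Section 3 describes the estimator and the completion rank. Section 4 states the theorems, whose proofs are in the appendices. Section 5 gives examples and Section 6 concludes.

## 2 A Random-Effects Structural Model of Multiple Causal Networks

### 2.1 Model specification

We observe $K$ independent and identically distributed cohorts of $n$ individuals. Cohort $k$ satisfies

$$Y^{(k)}=Y^{(k)}\Gamma^{(k)}+X^{(k)}\Phi^{(k)}+\epsilon^{(k)}. \tag{1}$$

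The $n\times p$ matrices $Y^{(k)}$, $X^{(k)}$ and $\epsilon^{(k)}$ hold the endogenous variables, instruments and disturbances. We drop the superscript for a generic cohort.

The matrix $\Gamma$ has zero diagonal and may contain cycles. Its entry $\Gamma_{ij}$ is the *effect* of driver $i$ on responder $j$. The matrix $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_p)$ holds the instrument *strengths*. Both matrices are random. We call $(\phi_j,\Gamma_{\cdot j})$ the *mechanism* of responder $j$.

With $B=(I-\Gamma)\Phi^{-1}$ and $\xi=\epsilon\Phi^{-1}$, the model is

$$YB=X+\xi. \tag{2}$$

Column $j$ of $B$ encodes mechanism $j$, since $\phi_j=1/B_{jj}$ and $\Gamma_{ij}=-B_{ij}/B_{jj}$. Let $\mathcal B$ be the set of invertible matrices with no zero diagonal entry. Our target is the law $\mu$ of $B$ on $\mathcal B$. It determines the average network and the distribution of deviations from it. We also use the weighted measure

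$$d\nu=|\det B|^n\,d\mu.$$

### 2.2 Stable and varying coefficients

A coefficient is *stable* if it is almost surely constant. Let $H\subseteq[p]^2$ contain $(i,j)$ when $\Gamma_{ij}$ varies, and $(j,j)$ when $\phi_j$ varies. Let $\Gamma^\circ$ hold the stable effects, with zeros elsewhere. Neither $H$ nor the stable values are known, and $\Gamma^\circ$ may be dense.

For $e=(i,j)\in H$, put

$$S_e=\mathbf e_i\mathbf e_j^T\quad(i\ne j),\qquad S_e=(I-\Gamma^\circ)\mathbf e_j\mathbf e_j^T\quad(i=j).$$

Let column $j$ of $B^\circ$ be $(I-\Gamma^\circ)\mathbf e_j/\phi_j$ if $\phi_j$ is stable, and zero otherwise. The networks with the given stable values form the set $L\cap\mathcal B$, where

$$L=\Big\{B^\circ+\sum_{e\in H}\theta_eS_e:\theta\in\mathbb R^H\Big\}. \tag{3}$$

On $L$, the coordinate $\theta_e$ equals the entry $B_e$.

We call $\mu$ *nondegenerate* if it dominates a positive multiple of Lebesgue measure on some open ball $O\subset L$. This holds whenever the varying coefficients have a joint density that is continuous and positive at one point. Only the negative results use this condition.

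### 2.3 Instrumental variables, identifiability, and confounding

**Assumption 1.** **a.** $X$ is independent of $(B,\xi)$. **b.** $\mu$ has compact support in $\mathcal B$. **c.** The support of $X$ has nonempty interior in $\mathbb R^{n\times p}$. **d.** Either $\xi$ has finite moments of all orders or $X$ has full support.

The disturbances may be dependent across nodes and individuals, and may depend on the network. Cohort-specific intercepts and confounders are therefore allowed. As in [11], we can also include nodes that have no IV and drive nothing. Adding a simulated independent $X_j$ to such a $Y_j$ gives (1) with $\phi_j=1$.

Write $\mu\sim_n\mu'$ if two models satisfying Assumption 1, with network laws $\mu$ and $\mu'$, give the same law of $(X,Y)$. A feature of $\mu$ is *identified* if it has the same value at every $\mu'\sim_n\mu$. The competitor $\mu'$ is not required to share the stable coefficients of $\mu$.

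## 3 Model Building and Interpretation

### 3.1 A two-stage algorithm

The following assumption is used for estimation only. Let $Q=[-1,1]^{n\times p}$.

**Assumption 2.** A known compact set $\mathcal K\subset\mathcal B$ supports $\mu$, and the entries of $\xi$ are bounded by a known $R$. The density $f$ of $X$ is known and satisfies $f\ge f_0>0$ on $x_0Q$, where $x_0=R+p\max_{B\in\mathcal K}\max_{i,j}|B_{ij}|$.

**The reweighting stage.** Let $\kappa$ be the uniform density on $Q$. Give each cohort the weight $\omega=\kappa(Y)/f(X)$, with $\omega=0$ when $Y\notin Q$. Conditioning on $(B,\xi)$ and substituting $x=yB-\xi$ gives

$$\mathbb E[\omega\,h(Y,B,\xi)]=\mathbb E\Big[|\det B|^n\int h(y,B,\xi)\,\kappa(y)\,dy\Big] \tag{4}$$

for continuous $h$. After reweighting, $Y$ is independent of $(B,\xi)$. We can therefore regress the instruments on the endogenous variables, at the price of replacing $\mu$ by $\nu$.

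**The inference stage.** Let $P_l$ be the Legendre polynomial of degree $l$, scaled so that $\frac12\int_{-1}^1s^lP_l(s)\,ds=1$. For a multi-index $\alpha\in\mathbb N_0^{n\times p}$, let $P_\alpha(y)=\prod_{a,i}P_{\alpha_{ai}}(y_{ai})$. Define polynomials in $U,V\in\mathbb R^{n\times p}$ by

$$\hat M_m(U,V)=\frac1K\sum_{k=1}^K\omega_k\langle V,X^{(k)}\rangle^m\sum_{|\alpha|=m}U^\alpha P_\alpha(Y^{(k)}),\qquad M^\mu_m(U,V)=\int\langle V,UB\rangle^m\,d\nu.$$

Let $\|\cdot\|$ be the sum of the absolute values of a polynomial's coefficients. With $C_0=\max\{1/f_0,\,6n^2p^2x_0\}$, set

$$d(M,M')=\sum_{m\ge0}(2C_0)^{-m-1}\|M_m-M'_m\|.$$

> **Algorithm 1: Reweighted ANOVA of networks**
>
> **Input:** $(X^{(k)},Y^{(k)})$ for $k=1,\dots,K$.
>
> **Stage 1.** Compute the weights $\omega_k$.
>
> **Stage 2.** Compute $\hat\gamma_{ij}$ and $\hat v_{ij}$ from $\hat M_2$ as in Section 3.2. Choose $\hat\mu$ to minimize the convex function $\mu'\mapsto d(\hat M,M^{\mu'})$ over probability measures on $\mathcal K$.
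>
> **Output:** $\hat\gamma$, $\hat v$ and $\hat\mu$.

### 3.2 Weighted means and variance components

Let $W_j=|\det B|^n/\phi_j^2$, and define

$$\gamma^*_{ij}=\frac{\mathbb E[W_j\Gamma_{ij}]}{\mathbb E W_j},\qquad v^*_{ij}=\frac{\mathbb E[W_j(\Gamma_{ij}-\gamma^*_{ij})^2]}{\mathbb E W_j}.$$

The weights are positive. Hence $v^*_{ij}=0$ exactly when $\Gamma_{ij}$ is stable, and then $\gamma^*_{ij}$ is its value. If $W_j$ varies by a factor of at most $\Lambda$, then $v^*_{ij}$ is within a factor $\Lambda$ of $\operatorname{Var}(\Gamma_{ij})$.

With $A^j_{il}=\int B_{ij}B_{lj}\,d\nu$, we have

$$\gamma^*_{ij}=-A^j_{ij}/A^j_{jj},\qquad v^*_{ij}=A^j_{ii}/A^j_{jj}-(\gamma^*_{ij})^2. \tag{5}$$

The number $A^j_{il}$ is the coefficient of $U_{1i}U_{1l}V_{1j}^2$ in $M_2^\mu$, halved when $i\ne l$. Using $\hat M_2$ in its place gives $\hat\gamma_{ij}$ and $\hat v_{ij}$ in closed form.

### 3.3 Completion rank of the varying coefficients

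For $U,V\in\mathbb R^{n\times p}$, define

$$\psi_e(U,V)=\langle U^TV,S_e\rangle,\qquad\Psi=(\psi_e)_{e\in H}.$$

The *completion rank* $r$ is the least $n\ge1$ for which the gradients $\nabla\psi_e$, $e\in H$, are linearly independent at a generic $(U,V)$. They remain independent for larger $n$, and $r\le p$. We call $e\in H$ *$n$-free* if $\nabla\psi_e$ is generically outside the span of the other gradients. All elements of $H$ are $n$-free exactly when $n\ge r$. Both notions can be checked by linear algebra at a random point.

Suppose the strengths are stable. Then $\Psi$ lists the entries in $H$ of a matrix of rank at most $n$. View $H$ as a bipartite *driver–responder graph*, with one copy of each node on each side. The number $r$ is the generic completion rank of this graph [3]: the least rank to which generic complex values on $H$ can be completed.

## 4 Theoretical Analysis

Assumption 1 holds throughout. The first result needs no condition on the cohort size.

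**Theorem 4.1.** *(Stable Effects) For every $n\ge1$, the support of each mechanism is identified, as are all $\gamma^*_{ij}$ and $v^*_{ij}$. In particular, $H$ and the values of all stable coefficients are identified.*

A stable effect is thus identified even if every other coefficient varies, with arbitrary dependence. The number $r$ is identified too. Our main theorem shows that it is the cohort size needed for the full analysis.

**Theorem 4.2.** *(Exact Cohort Size)*

1. *If $n\ge r$, then $\mu$ is identified.*
2. *If $n<r$, then no nondegenerate $\mu$ is identified. There is a segment of distinct laws through $\mu$, all with the same support, that give the same law of $(X,Y)$ for every instrument distribution and every $\xi$ independent of $B$.*

With stable strengths, the failure in part 2 persists even for known, independent Gaussian disturbances. In that case known facts about matrix completion [3, 17] also make the threshold explicit.

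**Corollary 4.2.1.** *Suppose the strengths are stable and $H\ne\emptyset$. Let $\rho$ be the largest ratio of edges to vertices among subgraphs of the driver–responder graph. Then $\rho\le r\le2\rho$, and $r=1$ if and only if the graph is a forest.*

The number of nodes and the stable part of the network play no role. If the only varying effects are $d$ effects on one responder, fitting that equation within a cohort takes at least $d$ observations. The joint distribution of those effects needs one.

Below the threshold, some effects remain identifiable and others do not.

**Theorem 4.3.** *(Individual Effects)*

1. *The joint law of $(B_e:e\text{ is }n\text{-free})$ is identified. With stable strengths, so is the joint law of the $n$-free effects.*
2. *Suppose the strengths are stable. Let the effects vanish outside a set $G$ of directed edges that contains every edge of $H$ and its reversal. Then for almost all values of the stable effects on $G\setminus H$, and every nondegenerate $\mu$, neither the mean nor the variance of $\Gamma_e$ is identified for any $e\in H$ that is not $n$-free.*

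One may take $G$ to be the complete directed graph. If $G=H$ is closed under reversal, there are no exceptional values. In the setting of part 2, the average network is identified if and only if $n\ge r$, so it costs as much as the whole distribution.

**Corollary 4.3.1.** *Let $p\ge2$, let every effect vary, and let $\mu$ be nondegenerate.*

1. *Suppose the strengths are stable. If $n\ge p-\lfloor\sqrt p\rfloor$, then $\mu$ is identified. Otherwise no average effect $\mathbb E\Gamma_{ij}$ is identified.*
2. *Suppose all strengths vary. Then $\mu$ is identified if and only if $n\ge p$, and $\mathbb E\Gamma_{ij}$ is identified if and only if $n\ge p-1$.*

The case $p=2$, $n=1$ of part 2 corresponds to Masten's result [14]. We next give two kinds of structure that allow much smaller cohorts.

**Theorem 4.4.** *(Limited Feedback and Independent Mechanisms)*

1. *Suppose a set of $\tau$ nodes contains every node with varying strength and meets every directed cycle of effects that are not almost surely zero. If $n\ge\tau+m$, the joint law of any $m$ mechanisms is identified.*
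2. *For every $n\ge1$, if $\mu\sim_n\mu'$ and the $p$ mechanisms are mutually independent under both laws, then $\mu=\mu'$.*

By part 1, an acyclic network with stable strengths needs one observation per cohort for all means and variances, and two for all covariances. Some condition on feedback is therefore necessary in Theorem 4.3(2). Part 2 allows any cycles, varying strengths, and any dependence within a mechanism.

Finally, Algorithm 1 works at the threshold without knowing $H$ or the stable values.

**Theorem 4.5.** *(Estimation) Suppose also that Assumption 2 holds. Put $\eta=(1+\sqrt{2\log(1/\delta)})/\sqrt K$. There are constants $c,C,\beta>0$, depending only on $n,p,\mathcal K,R,f_0$ and $L$, such that for $\eta\le c$ the following hold with probability at least $1-\delta$.*

1. *For every $n\ge1$ and all $i\ne j$, $\ |\hat\gamma_{ij}-\gamma^*_{ij}|+|\hat v_{ij}-v^*_{ij}|\le C\eta$.*
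2. *If $n\ge r$, every mean, variance and covariance of the coefficients under $\hat\mu$ is within $C\eta^\beta$ of its value under $\mu$.*

*Moreover, for every $n$ and every continuous $g$ whose mean is identified, $\int g\,d\hat\mu\to\int g\,d\mu$ in probability as $K\to\infty$.*

The constants in part 1 do not depend on $L$. Declaring an effect to vary when $\hat v_{ij}>C\eta$ therefore has familywise error at most $\delta$. On the same event, this rule finds every effect whose variance exceeds a sufficiently large constant multiple of $\eta$.

## 5 Examples

**A spurious edge.** Take $\Phi=I$, centered instruments, and the chain $1\to2\to3$ with random effects $a$ and $b$. An IV fit to the pooled data targets $I-(\mathbb EB^{-1})^{-1}$, whose $(1,3)$ entry is $\operatorname{Cov}(a,b)$. Pooling can thus report an edge that exists in no cohort. In contrast, $\gamma^*_{13}=v^*_{13}=0$.

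**Three nodes with feedback.** Take $\Phi=I$ and let all six effects vary nondegenerately. The driver–responder graph is a hexagon. Every rank-one matrix $(t_{ij})$ satisfies

$$t_{12}t_{23}t_{31}-t_{13}t_{32}t_{21}=0.$$

This single relation leaves all six average effects unidentified when $n=1$. Two observations per cohort identify their joint law. If any one effect is stable, the hexagon becomes a path and one observation suffices.

**Dense variation.** Table 1 collects the exact sizes for nondegenerate laws. The last row uses the completion rank of a triangular pattern [3, Example 2.10].

Table 1: Smallest cohort size for $p\ge2$ nodes.

| Varying coefficients | Average network | Full distribution |
|---|---|---|
| All effects and strengths | $p-1$ | $p$ |
| The same, with mechanisms known to be independent | $1$ | $1$ |
| All effects, stable strengths | $p-\lfloor\sqrt p\rfloor$ | $p-\lfloor\sqrt p\rfloor$ |
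| All effects of a complete acyclic graph, stable strengths | $1$ | $\lfloor p/2\rfloor$ |

## 6 Discussion

The tasks in an ANOVA of causal networks have different costs. Separating stable from varying effects needs one observation per cohort. Recovering the distribution of the varying effects needs exactly $r$, and under generic feedback with stable strengths so does recovering their averages. Adding cohorts cannot compensate for cohorts that are too small.

The results also suggest a design in two steps. A study with one observation per cohort can locate the varying coefficients. Their completion rank then gives the replication needed in a second study.

## A List of Notations

| Symbol | Meaning |
|---|---|
| $[p]$, $\mathbf e_i$ | $\{1,\dots,p\}$ and the $i$-th unit vector |
| $\langle A,B\rangle$ | $\sum_{i,j}A_{ij}B_{ij}$ |
| $D(B)$ | $(\det B)^{-n}$ |
| $q(\partial)$ | The differential operator obtained from a polynomial $q(t)$ by replacing $t_e$ with $\partial/\partial\theta_e$ |
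| $q_e$ | $\partial q/\partial t_e$ |
| $F_\sigma(t)$ | $\int\exp(t\cdot\theta)\,d\sigma$, for a signed measure $\sigma$ on $L$ |
| $\nu'$, $\hat\nu$ | The weighted measures of $\mu'$ and $\hat\mu$ |

## B Detailed Theoretical Analysis

### B.1 General results

All signed measures below are finite and compactly supported. Their Laplace transforms are analytic and determine them. We also use the *Jacobian criterion*: the transcendence degree of a family of real polynomials equals the generic rank of their gradients.

Call a signed measure $\sigma$ on $p\times p$ matrices *$n$-null* if

$$\int\exp\langle U^TV,B\rangle\,d\sigma=0\quad\text{for all }U,V\in\mathbb R^{n\times p}.$$

Equivalently, its image under $B\mapsto UB$ is zero for every $U$. It is also equivalent that its image under $B\mapsto BV^T$ be zero for every $V$. By (3), for $\sigma$ supported on $L$,

$$\sigma\text{ is }n\text{-null}\iff F_\sigma\circ\Psi\equiv0. \tag{6}$$

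**Lemma B.1.** *(Reciprocity) Let $\lambda$ be a signed measure on $\mathcal B$. Its image under $B\mapsto xB^{-1}$ is zero for every $x\in\mathbb R^{n\times p}$ if and only if $|\det B|^n\lambda$ is $n$-null. In that case $\lambda$ has total mass zero.*

**Lemma B.2.** *The following are equivalent: (i) $\mu\sim_n\mu'$; (ii) $xB^{-1}$ has the same law under $\mu$ and $\mu'$ for every $x\in\mathbb R^{n\times p}$; (iii) $\nu-\nu'$ is $n$-null. When they hold, the two laws give the same distribution of $(X,Y)$ for every instrument distribution and every $\xi$ independent of $B$.*

**Lemma B.3.** *Let $\mu$ be nondegenerate on the ball $O$. Let $q$ be a nonzero real polynomial with $q\circ\Psi\equiv0$, and let $\chi\in C_c^\infty(O)$ be nonzero. Define*

$$\lambda=D\cdot\big(q(-\partial)\chi\big)\,d\theta.$$

*Then $\lambda\ne0$. For small $|s|$, $\mu+s\lambda$ is a probability measure with the same support as $\mu$, and $\mu+s\lambda\sim_n\mu$. Moreover, for $e\in H$,*

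$$q(\partial)(\theta_eD)=q_e(\partial)D\quad\text{on }O. \tag{7}$$

**Lemma B.4.** *Let $J\subseteq[p]^2$ be closed under reversal. Let $h$ be a polynomial in the entries indexed by $J$ that is nonzero at some real matrix of rank at most $n$. Then $h(\partial/\partial B)D$ is not identically zero on the invertible real matrices $B$ for which $B-I$ is supported on $J$.*

### B.2 Proofs of the lemmas

**Proof of Lemma B.1.** Let $g$ and $h$ be continuous and compactly supported on $\mathbb R^{n\times p}$. The substitution $x=yB$ has Jacobian $|\det B|^n$, so Fubini's theorem gives

$$\int g(x)\Big[\int h(xB^{-1})\,d\lambda\Big]dx=\int h(y)\Big[\int g(yB)\,|\det B|^n\,d\lambda\Big]dy.$$

Both brackets are continuous functions. Hence the left bracket vanishes for all $h$ and $x$ if and only if the right bracket vanishes for all $g$ and $y$. This is the claimed equivalence. Taking an image preserves total mass, which gives the last statement. □

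**Proof of Lemma B.2.** Lemma B.1 with $\lambda=\mu-\mu'$ shows that (ii) and (iii) are equivalent.

Assume (i). By Assumption 1.a, the law of $(x+\xi)B^{-1}$ is the same in both models for almost every $x$ under the law of $X$. This law is weakly continuous in $x$, so equality holds on the support of $X$.

If that support is the whole space, replace $x$ by $sx$, divide by $s$, and let $s\to\infty$. This gives (ii).

Otherwise both disturbances have all moments. For each $V$ and $m$, the function $x\mapsto\mathbb E\langle V,(x+\xi)B^{-1}\rangle^m$ is then a polynomial. The two polynomials agree on an open set, hence everywhere. Their homogeneous parts of degree $m$ are $\mathbb E\langle V,xB^{-1}\rangle^m$. Since $xB^{-1}$ is bounded, these moments determine its law, and (ii) follows.

Finally, assume (ii) and take $X$, $\xi$ and $B$ independent. Conditioning on $(X,\xi)$ in $Y=(X+\xi)B^{-1}$ gives the last statement, and therefore (i). □

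**Proof of Lemma B.3.** The determinant has constant sign on $O$, so $\sigma=|\det B|^n\lambda$ equals $\pm q(-\partial)\chi\,d\theta$. Integration by parts gives

$$F_\sigma(t)=\pm q(t)\int\exp(t\cdot\theta)\,\chi\,d\theta.$$

Thus $\sigma\ne0$, and $\sigma$ is $n$-null by (6). By Lemma B.1, $\lambda$ has total mass zero.

The density of $\lambda$ is bounded and supported in $O$. Hence $\mu/2\le\mu+s\lambda\le2\mu$ for small $|s|$, and Lemma B.2 gives $\mu+s\lambda\sim_n\mu$.

Zero total mass means that $\int\chi\,q(\partial)D\,d\theta=0$. Since $\chi$ is arbitrary, $q(\partial)D=0$ on $O$. Leibniz's rule gives $q(\partial)(\theta_eD)=\theta_e\,q(\partial)D+q_e(\partial)D$, which proves (7). □

**Proof of Lemma B.4.** Suppose the function vanishes on that set. Being rational, it also vanishes at invertible complex matrices with the same pattern.

Let $Z$ be an $n\times p$ matrix of independent standard complex Gaussians. For complex $B$ with positive definite Hermitian part, the complex Gaussian integral gives

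$$D(B)=\mathbb E\exp\big(-\langle B-I,Z^*Z\rangle\big).$$

Differentiate under the expectation and set $B=I+\mathrm iA$, with $A$ Hermitian and supported on $J$. We obtain

$$\mathbb E\big[h(-Z^*Z)\exp(-\mathrm i\langle A,Z^*Z\rangle)\big]=0\quad\text{for all such }A.$$

The integrand depends only on the restriction of $Z^*Z$ to $J$. This restriction lies in the real vector space of Hermitian matrices supported on $J$, where the pairing $\langle\cdot,\cdot\rangle$ is real and nondegenerate. Uniqueness of Fourier transforms gives $h(-Z^*Z)=0$ almost surely, and then for every $Z$ by continuity.

A polynomial in $(\bar Z,Z)$ that vanishes for all $Z$ has zero coefficients. So $h(-U^TV)=0$ for all $U$ and $V$. Every real matrix of rank at most $n$ has the form $-U^TV$, a contradiction. □

## C Proofs of the Theorems in the Main Text

### C.1 Proof of Theorem 4.1

Let $\mu'\sim_n\mu$. By Lemma B.2, $\nu-\nu'$ is $n$-null, so each column of $B$ has the same marginal under $\nu$ and $\nu'$. By (5), $\gamma^*_{ij}$ and $v^*_{ij}$ agree.

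The weight $|\det B|^n$ is positive, so each column has the same support under $\mu$ as under $\nu$, and likewise for $\mu'$ and $\nu'$. A mechanism is a continuous function of its column, so the supports of the mechanisms agree. A coefficient is stable exactly when its support is a single point. □

### C.2 Proofs of Theorem 4.2 and Corollary 4.2.1

Let $n\ge r$ and $\mu'\sim_n\mu$. By Theorem 4.1, $\mu'$ is supported on $L$. By Lemma B.2 and (6), $F_{\nu-\nu'}$ vanishes on the image of $\Psi$. The map $\Psi$ is a submersion at some point, so its image contains an open set. By analyticity $F_{\nu-\nu'}\equiv0$. Hence $\nu=\nu'$ and $\mu=\mu'$.

If $n<r$, the Jacobian criterion gives a nonzero polynomial $q$ with $q\circ\Psi\equiv0$. Lemmas B.3 and B.2 give the required segment. This proves the theorem.

For the corollary, note that with stable strengths a linear dependence among the $\nabla\psi_e$ is a matrix $S$ supported on $H$ such that

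$$US=0,\qquad VS^T=0. \tag{8}$$

For generic $U$ and $V$, any $n$ or fewer columns of either are linearly independent. Every nonzero row or column of $S$ therefore has at least $n+1$ nonzero entries. If $S\ne0$, its support is a subgraph of minimum degree at least $n+1$, so $n+1\le2\rho$. Hence $r\le\lfloor2\rho\rfloor$.

Conversely, the polynomials $\psi_e$ of a subgraph with $v$ vertices involve only $nv$ variables. If their gradients are independent, the subgraph has at most $nv$ edges. Hence $r\ge\rho$.

For $n=1$, condition (8) says that the matrix $(U_{1i}S_{ij}V_{1j})$ has zero row and column sums. A nonzero matrix of this kind supported on $H$ exists exactly when the bipartite graph has a cycle. □

### C.3 Proof of Theorem 4.3

**Part 1.** Let $\sigma$ be an $n$-null measure on $L$. Differentiating (6) gives

$$\sum_{e\in H}\Big(\frac{\partial F_\sigma}{\partial t_e}\circ\Psi\Big)\nabla\psi_e=0.$$

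If $e$ is $n$-free, its coefficient vanishes at generic $(U,V)$, hence everywhere by continuity. Since $\partial F_\sigma/\partial t_e=F_{\theta_e\sigma}$, the measure $\theta_e\sigma$ is again $n$-null.

Now let $\mu'\sim_n\mu$. By Theorem 4.1 and Lemma B.2, $\nu-\nu'$ is an $n$-null measure on $L$. By induction, $g\,(\nu-\nu')$ is $n$-null for every monomial $g$ in the $n$-free coordinates. Lemma B.1, applied to $\lambda=g\,(\mu-\mu')$, gives $\int g\,d\mu=\int g\,d\mu'$. The coordinates are bounded, so their joint laws agree.

**Part 2.** Replacing $X$ by $X\Phi$, we may assume $\Phi=I$. Then $\theta_e=-\Gamma_e$ and $\partial/\partial\theta_e=\partial/\partial B_e$.

Let $e\in H$ not be $n$-free. By the Jacobian criterion, $\psi_e$ is algebraic over the field generated by the other $\psi_{e'}$. Clear denominators in its minimal polynomial. This gives a polynomial $q$ with $q\circ\Psi\equiv0$. Since the minimal polynomial has simple roots, $q_e\circ\Psi\not\equiv0$.

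Apply Lemma B.4 to $h=q_e$, with $J$ the union of $H$ and its reversal. As $J\subseteq G$, the function $q_e(\partial)D$ is a nonzero rational function of $(\Gamma_{e'})_{e'\in G}$. Outside a proper algebraic set of stable values, its numerator remains a nonzero polynomial in $\theta$. We discard the finitely many such sets, one for each $e$.

For the remaining values, $q_e(\partial)D$ has constant nonzero sign on some ball inside $O$. Choose a nonzero $\chi\ge0$ supported there, and take $\lambda$ from Lemma B.3. By (7),

$$b:=\int\theta_e\,d\lambda=\int\chi\,q_e(\partial)D\,d\theta\ne0.$$

Along the equivalent laws $\mu+s\lambda$, the mean of $\theta_e$ changes by $sb$. Its variance is a quadratic polynomial in $s$ with leading coefficient $-b^2$. Neither is constant. □

### C.4 Proof of Corollary 4.3.1

**Part 1.** Since $r\le p$, we need only consider $k=p-n\ge1$. For $U$ and $V$ of rank $n$, let the columns of $N_U,N_V\in\mathbb R^{p\times k}$ be bases of their kernels. The solutions of (8) are $S=N_UMN_V^T$ with $M\in\mathbb R^{k\times k}$. Such an $S$ is supported off the diagonal exactly when

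$$a_i^TMc_i=0\qquad(i=1,\dots,p),$$

where $a_i^T$ and $c_i^T$ are the rows of $N_U$ and $N_V$.

If $k^2>p$, there is always a nonzero solution $M$. If $k^2\le p$, choose the pairs $(a_i,c_i)$ to include all pairs of unit vectors of $\mathbb R^k$. Both matrices then have rank $k$, so they arise from some $U$ and $V$, and the only solution is $M=0$. Thus $r=p-\lfloor\sqrt p\rfloor$, the value predicted by the dimension count in [3].

If $n<r$, some edge is not $n$-free. By symmetry, none is. Theorem 4.2 and Theorem 4.3(2) with $G=H$ complete this part.

**Part 2.** Here $\theta=B$ and $\Psi(U,V)=U^TV$, so $r=p$.

If $n\ge p-1$, Lemma B.2(ii) identifies the joint law of all rows of $B^{-1}$ except row $j$. These rows span the orthogonal complement of column $j$ of $B$. They therefore determine $\Gamma_{\cdot j}$.

If $n\le p-2$, let $q$ be a minor of order $n+1$ whose rows include $i$ but not $j$, and whose columns include $j$. Then $q\circ\Psi\equiv0$, and $q$ does not involve $t_{jj}$. Put $e=(i,j)$. For $\lambda$ as in Lemma B.3, equation (7) gives

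$$\int\Gamma_{ij}\,d\lambda=-\int\chi\,B_{jj}^{-1}\,q_e(\partial)D\,d\theta.$$

Up to sign, $q_e$ is a minor of order $n$. By Lemma B.4 with $J=[p]^2$, the rational function $q_e(\partial)D$ is nonzero. The integral is therefore nonzero for a suitable $\chi$. □

### C.5 Proof of Theorem 4.4

**Part 1.** Let $T$ be the given set of nodes, and let $\mu'\sim_n\mu$. By Theorem 4.1, the two laws have the same zero effects and the same stable strengths. Under both, $B_{T^cT^c}$ is triangular after one fixed reordering, with the same constant diagonal. Call its determinant $c\ne0$. Jacobi's identity for complementary minors gives

$$\det\big((B^{-1})_{TT}\big)=c/\det B.$$

Fix $x\in\mathbb R^{m\times p}$. Append the rows $\mathbf e_i^T$, $i\in T$, and then zero rows, to form an $n\times p$ matrix. By Lemma B.2(ii), the pair $\big(xB^{-1},(B^{-1})_{T\cdot}\big)$ has the same law under $\mu$ and $\mu'$. Its second component determines $\det B$.

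It follows that $|\det B|^{-m}(\mu-\mu')$ has zero image under $B\mapsto xB^{-1}$. Lemma B.1, with $m$ in place of $n$, shows that $\mu-\mu'$ is $m$-null. Hence any $m$ columns have the same joint law under $\mu$ and $\mu'$.

**Part 2.** We use the entropy argument for uniqueness of a scaling with prescribed marginals; compare [7]. A subscript $j$ denotes the marginal of column $j$.

By Lemma B.2, $\nu_j=\nu'_j$. On both supports, $|\det B|^n$ is bounded above and away from zero. Hence $\mu_j$ and $\mu'_j$ are each bounded by a multiple of the other, and $d\mu_j/d\mu'_j=\exp(g_j)$ for a bounded function $g_j$.

Put $g(B)=\sum_jg_j(B_{\cdot j})$. Independence gives $d\nu/d\nu'=d\mu/d\mu'=\exp(g)$. Since the column marginals of $\nu$ and $\nu'$ agree,

$$0=\int g\,d(\nu-\nu')=\int g\,\big(\exp(g)-1\big)\,d\nu'.$$

The integrand is positive wherever $g\ne0$. So $g=0$ almost everywhere, and $\mu=\mu'$. □

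### C.6 Proof of Theorem 4.5

The constant $C$ may change from line to line but never depends on $m$, $N$, $K$ or $\delta$. We take $\eta\le1$.

**Concentration.** If $|\alpha'|\le|\alpha|$ and $\alpha'\ne\alpha$, some entry of $\alpha'$ is smaller than the corresponding entry of $\alpha$. Legendre orthogonality therefore gives

$$\int y^{\alpha'}P_\alpha(y)\,\kappa(y)\,dy=\mathbf 1\{\alpha'=\alpha\}\qquad(|\alpha'|\le|\alpha|).$$

Integration against $\sum_{|\alpha|=m}U^\alpha P_\alpha\,\kappa$ thus extracts the degree-$m$ part of $y\mapsto\langle V,yB-\xi\rangle^m$ and evaluates it at $U$. By (4), $\mathbb E\hat M_m=M^\mu_m$.

The standard Legendre polynomial of degree $l$ is bounded by one on $[-1,1]$. Its mean square there is $1/(2l+1)$, and its leading coefficient is at most $2^l$. So $|P_l|\le(2l+1)2^l\le6^l$ on $[-1,1]$. When $\omega\ne0$, we have $Y\in Q$, $X\in x_0Q$ and $\omega\le1/f_0$. The coefficients of one summand of $\hat M_m$ therefore have deterministic bounds whose sum is at most

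$$f_0^{-1}(npx_0)^m(6np)^m\le C_0^{m+1}.$$

It follows that $\mathbb E\|\hat M_m-M^\mu_m\|\le C_0^{m+1}/\sqrt K$, and hence $\mathbb E\,d(\hat M,M^\mu)\le1/\sqrt K$. Changing one cohort changes this distance by at most $2/K$. By McDiarmid's inequality, $d(\hat M,M^\mu)\le\eta$ with probability at least $1-\delta$. We work on this event.

The same bound gives $\|M_m^{\mu'}\|\le C_0^{m+1}$ for every law $\mu'$ on $\mathcal K$. The series defining $d$ therefore converges uniformly, and $d(\hat M,M^{\mu'})$ is weakly continuous in $\mu'$. By compactness a minimizer $\hat\mu$ exists, and it satisfies

$$d(M^{\hat\mu},M^\mu)\le2\eta,\qquad\text{so}\qquad\|M_m^{\hat\mu}-M^\mu_m\|\le C^{m+1}\eta. \tag{9}$$

**Part 1.** We have $\|\hat M_2-M_2^\mu\|\le C\eta$. The denominators in (5) are bounded below by a constant depending only on $\mathcal K$ and $n$. The bound follows for small $\eta$.

**Part 2, reduction to $L$.** The space $L$ is defined by the vanishing of finitely many affine functions $\ell$. They are $B_{ij}+\Gamma^\circ_{ij}B_{jj}$ for each stable effect and $B_{jj}-1/\phi_j$ for each stable strength.

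Each $\ell$ involves a single column. So $\int\ell^2\,d\hat\nu$ is a fixed linear combination of coefficients of $M_0^{\hat\mu}$, $M_1^{\hat\mu}$ and $M_2^{\hat\mu}$. The corresponding integral under $\nu$ is zero. By (9) and the Cauchy–Schwarz inequality,

$$\int\operatorname{dist}(B,L)\,d\hat\nu\le C\sqrt\eta.$$

Let $\tilde\nu$ be the image of $\hat\nu$ under orthogonal projection onto $L$. On a fixed ball, a polynomial $g$ of degree at most $m$ has Lipschitz constant at most $C^{m+1}\|g\|$. Hence

$$\Big|\int g\,d(\hat\nu-\tilde\nu)\Big|\le C^{m+1}\|g\|\sqrt\eta. \tag{10}$$

**Part 2, moments.** On $L$ we have $\Psi(U,V)\cdot\theta=\langle U^TV,B\rangle-\langle U^TV,B^\circ\rangle$. By (9), (10) and the binomial theorem, the polynomial

$$t\mapsto\int(t\cdot\theta)^m\,d(\tilde\nu-\nu)$$

is bounded by $C^{m+1}\sqrt\eta$ on $\Psi(Q\times Q)$. Since $n\ge r$, this set contains a fixed cube in $\mathbb R^H$.

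A polynomial of degree at most $m$ that is bounded by one on a fixed cube has coefficient norm at most $C^{m+1}$. To see this, map the cube to $[-1,1]^H$ and expand in products of Chebyshev polynomials. There are at most $(m+1)^{|H|}$ terms, each with coefficient at most $2^{|H|}$ and norm at most $3^m$. The affine change of variables costs a further factor $C^m$.

Thus every monomial of degree $m$ in $\theta$ has integral at most $C^{m+1}\sqrt\eta$ in absolute value under $\tilde\nu-\nu$. The entries of $B$ are affine in $\theta$. Together with (10), this gives

$$\Big|\int g\,d(\hat\nu-\nu)\Big|\le C^{m+1}\|g\|\sqrt\eta \tag{11}$$

for every polynomial $g$ of degree at most $m$ in $B$.

**Part 2, removal of the weight.** Let $g$ be a monomial of degree at most two in $(\Gamma,\Phi)$. For some polynomial $g_0$ in $B$,

$$g\,|\det B|^{-n}=g_0\,z^{-1/2},\qquad z=(\det B)^{2n}\prod_jB_{jj}^4.$$

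The polynomial $z$ is positive on $\mathcal K$. Let $z_1$ be its maximum there. Expand $z^{-1/2}$ in the binomial series in $1-z/z_1$, and truncate at order $N$. This approximates $g_0z^{-1/2}$ on $\mathcal K$ within $Ca^N$, for some $a\in(0,1)$. The approximating polynomial has degree at most $C(N+1)$ and norm at most $C^{N+1}$. By (11), for a constant $C_1>1$,

$$\Big|\int g\,d(\hat\mu-\mu)\Big|\le Ca^N+C_1^{N+1}\sqrt\eta.$$

Taking $N=\lfloor\log(1/\eta)/(4\log C_1)\rfloor$ gives the bound $C\eta^\beta$ for some $\beta>0$. Means, variances and covariances are Lipschitz functions of these finitely many bounded moments.

**Consistency.** Suppose that laws $\mu_l$ on $\mathcal K$ satisfy $d(M^{\mu_l},M^\mu)\to0$. Any weak limit point $\mu'$ has $M_m^{\mu'}=M_m^\mu$ for all $m$. Then $\nu'-\nu$ is $n$-null, so $\mu'\sim_n\mu$. If the mean of $g$ is identified, compactness gives $\int g\,d\mu_l\to\int g\,d\mu$. The claim now follows from (9). □

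## D Limitations

The positive results need a valid continuous instrument for every driver, so they do not cover a single discrete genotype per gene. The negative results hold for any instrument distribution. With $n$ fixed, we recover the distribution of networks and not the network of a particular cohort.

Theorem 4.2 is exact for every pattern of variation and every choice of stable values. The converse for individual effects in Theorem 4.3 requires stable strengths and generic reverse effects. We do not give an edgewise criterion for every sparse baseline.

Theorem 4.5 assumes bounded disturbances and a known instrument density. Its constants grow rapidly with $np$, and we do not claim that $\beta$ is optimal or that $\hat\mu$ can be computed efficiently.
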